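# Self-Financing Exploration in Regularized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic contextual bandits, with or without a convex regularization, when the agent may never deploy a policy that is worse than a given baseline by more than $\delta$. In existing bounds the price of this constraint is proportional to the complexity of the model. We show that in the nonparametric setting it is, up to logarithms, the same as without contexts: for $\beta$-Hölder losses in dimension $d$, the minimax regret per round is $T^{-\beta/(2\beta+d)}+1/(\delta T)$. Our algorithm tries changes on a few random bins, certifies the gains, and spends them on further trials. Its safety requires no smoothness of the losses, and it reaches fast rates under entropic regularization. When $\delta=0$ and the baseline gives probability at least $\eta$ to each arm, the price in the unregularized problem is $(\eta T)^{-2\beta/(4\beta+d)}$, the rate of nonparametric testing. Both prices are matched by lower bounds.

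## 1 INTRODUCTION AND RELATED WORK

In a bandit problem an agent repeatedly picks one of $K$ arms and sees the loss of that arm only (Robbins, 1952). In most applications each decision comes with a context, such as the profile of a patient or a customer, and the goal is to learn a policy mapping contexts to arms. When the mean losses are $\beta$-Hölder functions of a $d$-dimensional context, the best possible regret per round after $T$ rounds is of order $T^{-\beta/(2\beta+d)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013; Hu et al., 2022).

A trusted policy is usually already in place, and the agent is asked to improve it without taking much risk. Fontaine et al. (2019) model this by adding a convex penalty to the loss, for instance the Kullback-Leibler divergence to the baseline. They run an independent bandit algorithm on each bin of a grid and obtain slow, fast and intermediate rates. Sharper bounds for this penalty are now known in finite-dimensional models (Zhao et al., 2025; Ji et al., 2026). A penalty determines the policy that is eventually reached, but it does not prevent the policies used on the way from being much worse than the baseline.

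Conservative bandits impose this requirement directly. Without contexts, tolerating a loss of $\delta$ per round relative to the baseline adds about $K/(\delta T)$ to the regret per round (Wu et al., 2016; see also Lattimore, 2015). In richer models the known price grows with the complexity. It involves the squared dimension for linear losses (Kazerouni et al., 2017), the number of state-action pairs in tabular problems (Yang et al., 2022), and the regret of a regression oracle for general classes (Deb et al., 2024). Moradipari et al. (2020) study a round-by-round constraint in the linear case. Müller et al. (2025) show, in an adversarial setting, that a baseline with full support makes safety cheaper.

For Hölder losses, a price proportional to the complexity is at best $T^{d/(2\beta+d)}/(\delta T)$. It preserves the minimax rate only if $\delta\gtrsim T^{-\beta/(2\beta+d)}$, so harder problems seem to demand more tolerance.

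Our main result is that the complexity does not enter the price. The minimax rate is preserved as soon as $\delta\gtrsim T^{-(\beta+d)/(2\beta+d)}$, and not below. This tolerance is smaller than the parametric precision $T^{-1/2}$, and it decreases with the dimension. For Lipschitz losses in the plane it is $T^{-3/4}$ instead of $T^{-1/4}$. The result follows from an oracle inequality that holds against all dyadic decision trees at once. We also determine the price of never being worse than a randomized baseline. In both cases the agent pays only for detecting that the baseline can be improved, and the first improvement pays for the rest of the learning.

The algorithm borrows several ideas. Reinvesting past discoveries is the principle of alpha-investing (Foster and Stine, 2008). Dividing a budget between many cheap trials and a few expensive ones is as in Hyperband (Li et al., 2018). The exploration design is a variant of that of Dudík et al. (2011), and the estimator is a truncated mean (Bubeck et al., 2013). Validating a candidate policy on fresh data is as in Thomas et al. (2015).

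Section 2 gives the setting and Section 3 the algorithm. Sections 4 and 5 contain the rates for $\delta>0$ and $\delta=0$. Lower bounds are in Section 6, and Section 7 concludes. All proofs are in the appendices.

## 2 PROBLEM SETTING AND DEFINITIONS

### 2.1 Problem Description

There are $K\ge2$ arms and $T\ge\max(K,16)$ rounds. The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$ are i.i.d., with $X_t$ uniform on $\mathcal X=[0,1]^d$ and $Y_t^{(k)}\in[0,1]$. Their law is called an *instance*, and $\mu_k(x)=\mathbb E[Y_t^{(k)}\mid X_t=x]$.

A *policy* is a measurable map from $\mathcal X$ to the simplex $\Delta^K$, whose vertices are $e_1,\dots,e_K$. Before round $t$ the agent chooses a policy $p_t$, using the past and its own randomness. It then sees $X_t$, draws $\pi_t\sim p_t(X_t)$ and observes $Y_t=Y_t^{(\pi_t)}$.

As in Fontaine et al. (2019), the loss includes a known penalty $r:\Delta^K\times\mathcal X\to[0,1]$, which is measurable, and convex and continuous in its first argument. The unregularized problem is $r=0$. For a set $b\subset\mathcal X$ of volume $|b|$, let
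$$L_b(p)=\int_b \big[\langle\mu(x),p(x)\rangle+r(p(x),x)\big]\,dx\in[0,2|b|].$$
We write $L=L_{\mathcal X}$, and $p^\star$ for a policy minimizing the integrand at every $x$. The agent is given a baseline policy $q$, whose loss it does not know.

**Definition 1.** An algorithm is *$\delta$-safe* if, on every instance, with probability at least $1-1/T$,
$$L(p_t)\le L(q)+\delta\qquad\text{for all }t\le T.$$

Summing over rounds gives a cumulative constraint as in Wu et al. (2016) and Yang et al. (2022). Kazerouni et al. (2017) and Deb et al. (2024) allow arbitrary contexts and constrain the losses at the realized ones, whereas we use the law of the contexts.

**Definition 2.** The regret is $R(T)=\frac1T\sum_{t=1}^T\mathbb E L(p_t)-L(p^\star)$.

By convexity, $R(T)$ also bounds the excess loss of the averaged policy $\frac1T\sum_tp_t$, the analogue of the occupation measure of Fontaine et al. (2019). The following assumption is used for convergence rates and never for safety.

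**Assumption 1** ($\beta$-Hölder, $\beta>0$). Each $\mu_k$ belongs to the class $\mathcal H_{\beta,L_\beta}$ of functions that differ at $x$ from their Taylor polynomial of degree $\lceil\beta\rceil-1$ at $y$ by at most $L_\beta\|x-y\|_2^\beta$, for all $x,y\in\mathcal X$.

### 2.2 Layers and Templates

The algorithm changes a policy by replacing it, on a bin, with a template.

Bins come from $D$ *layers* $\mathcal B_1,\dots,\mathcal B_D$. Layer $j$ consists of $N_j\le T$ disjoint sets of equal positive volume, so its bins satisfy $|b|\le1/N_j$. The *dyadic layers* are the grids of cubes of side $2^{-l}$, for all $l\ge0$ with $2^{ld}\le T$.

*Templates* form a finite set $\mathcal U$ of policies. We use three examples.

- *Vertex templates* are the constant policies $e_1,\dots,e_K$.
- *Grid templates* are the constant policies whose coordinates are multiples of $1/T$.
- *Polynomial templates* are measurable selections $u_P(x)\in\arg\min_u\langle P(x),u\rangle+r(u,x)$. Here $P$ is a vector of $K$ polynomials of degree less than $\beta$, with coefficients in $T^{-1}\mathbb Z\cap[-T,T]$.

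We put $\kappa=K\log(T|\mathcal U|)$. The notation $\tilde{\mathcal O}$ hides powers of $D$ and $\log T$. Thus $\kappa=\tilde{\mathcal O}(K)$ in the first example and $\kappa=\tilde{\mathcal O}(K^2)$ in the others.

The gain from replacing $p$ with $u$ on $b$ is $g_b(p,u)=L_b(p)-L_b(u)$. With the convention $0/0=0$, the size of the change is measured by
$$v_b(p,u)=\begin{cases}\displaystyle\int_b\sum_k\frac{(p_k-u_k)^2}{p_k+u_k}&\text{if all templates are constant,}\\[2mm] 2|b|&\text{otherwise.}\end{cases}$$
In both cases $v_b(p,u)\le2|b|$.

### 2.3 Certificates

Let $\iota=\log(12DT^3|\mathcal U|)$. Suppose a policy $\tilde p$ is deployed for $n$ rounds, and let $b,p,u$ be fixed beforehand with $V=\int_b\sum_k(p_k-u_k)^2/\tilde p_k<\infty$. Let $\hat a$ be the mean over these rounds of
$$W_t=\mathbf 1_b(X_t)\,\frac{p_{\pi_t}(X_t)-u_{\pi_t}(X_t)}{\tilde p_{\pi_t}(X_t)}\,Y_t,$$
each term being clipped at $\pm\sqrt{Vn/\iota}$. The *certificate* of $u$ against $p$ on $b$ is
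$$\underline g=\hat a+\int_b\big[r(p(x),x)-r(u(x),x)\big]dx-4\sqrt{V\iota/n}.$$

**Lemma 1.** With probability at least $1-2e^{-\iota}$,
$$g_b(p,u)-8\sqrt{V\iota/n}\le\underline g\le g_b(p,u).\tag{1}$$

The next lemma provides one policy that explores a whole set of templates.

**Lemma 2.** For every bin $b$ and nonempty $\mathcal A\subset\mathcal U$, there is a policy $\bar u$ in the convex hull of $\mathcal A$ such that, for all $u\in\mathcal A$ and all policies $p$,
$$\int_b\sum_k\frac{(p_k-u_k)^2}{p_k+\bar u_k}\le K\,v_b(p,u).$$

We call $\bar u$ the *center* of $\mathcal A$ on $b$. For vertex templates it is the uniform distribution on $\mathcal A$.

## 3 ALGORITHM

### 3.1 Idea of the Algorithm

The following calculation is only a guide. Take $N$ bins, and suppose that on a fraction $f$ of them some arm beats the current policy by $y$. The available gain is $fy$, spread over $m=fN$ bins.

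Testing one bin at precision $y$ costs about $K/y$ in cumulative loss, provided bad arms are dropped early. A test on a random bin succeeds with probability $f$, and a success saves $Ty/N$ over the horizon. Testing is therefore profitable when $fTy/N\gtrsim K/y$, that is, when $fy\gtrsim\sqrt{mK/T}$. This is also the statistical limit without any constraint. Above it, reinvested gains grow geometrically. The tolerance only has to pay for the first success, which requires $\delta T\gtrsim K/(fy)$.

Since $N$, $f$ and $y$ are unknown, we try all layers and all numbers of bins in parallel. Let
$$G=\lceil\log_2T\rceil+1,\qquad Z=DG,\qquad S=65ZG,\qquad\theta_i=\frac{2^{i-G}}{2Z}.$$

**Algorithm 1 (One stage).** *Input:* a policy $p$, called the incumbent; a budget $\sigma$; a phase length $n$.

1. For each layer $j$ and each $J\in\{\min(2^i,N_j):0\le i<G\}$, draw $J$ bins of $\mathcal B_j$ uniformly without replacement. They form a *bracket*. On each of them open a *trial*, with *stake* $s=\sigma/(ZJ)$ and active set $\mathcal A=\mathcal U$.
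2. For phases $i=1,\dots,G$:
   - Deploy $\tilde p=p+\theta_i\sum\mathbf 1_b\,(\bar u-p)$ for $n$ rounds. The sum is over the trials with $\mathcal A\ne\emptyset$, where $b$ is the bin of the trial and $\bar u$ the center of its active set.
   - In each trial, compute from these rounds the certificate $\underline g$ of each $u\in\mathcal A$ against $p$.
   - If $i<G$, remove from $\mathcal A$ the templates with $\theta_{i+1}\underline g<-s$.
3. Each trial *reports* its largest certificate of phase $G$, or $0$ if it has no positive one.
4. Select the bracket whose reports have the largest sum $I$. On each of its bins with a positive report, replace $p$ with the corresponding template. Return the new policy and $I$.

**Algorithm 2 (Self-financing exploration).** *Input:* a baseline $q$; a tolerance $\delta\in[1/T,1]$.

1. Set $p\leftarrow q$.
2. For *epochs* $n=1,2,4,\dots$, until round $T$:
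   - Set $\sigma\leftarrow\delta$.
   - Repeat $S$ times: $(p,I)\leftarrow$ Algorithm 1$(p,\sigma,n)$, then $\sigma\leftarrow\delta+I$.

There are at most $Z$ brackets. The stakes therefore sum to at most $\sigma$, and a context belongs to at most $Z$ trials. In particular $\tilde p$ is a mixture of policies in which $p$ has weight at least $1/2$.

### 3.2 Safety and Growth of the Budget

Let $\mathcal E$ be the event that every certificate computed by Algorithm 2 satisfies (1).

**Proposition 1.** We have $\mathbb P(\mathcal E)\ge1-1/(2T)$. On $\mathcal E$, each stage lowers the loss of the incumbent by at least $I$. Moreover, every policy deployed during an epoch has loss at most $\delta$ above that of the incumbent at the start of the epoch.

For $\gamma>0$, we measure the improvement available on a bin and on a layer by
$$\Gamma_b(p,\gamma)=\max_{u\in\mathcal U}\big(g_b(p,u)-\gamma v_b(p,u)\big)_+,\qquad\Gamma_j(p,\gamma)=\sum_{b\in\mathcal B_j}\Gamma_b(p,\gamma).$$
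The next proposition is the main step. While enough improvement is available, a stage either doubles the budget or collects a fixed share of that improvement.

**Proposition 2.** Consider a completed stage with inputs $p$, $\sigma\ge\delta$ and $n$, and let $\omega=32ZK\iota/n$. Let $j$ and $\gamma$ be determined before the stage, and suppose that
$$\Gamma_j(p,\gamma)\ge512\,G^2\omega\Big(\frac{N_j}{\gamma}+\frac1\delta\Big).\tag{2}$$
Then on $\mathcal E$, outside an event of conditional probability at most $T^{-2}$,
$$I\ge\min\Big(2\sigma,\ \frac{\Gamma_j(p,\gamma)}{16G}\Big).$$

Iterating this bound gives the result from which all our rates follow.

**Theorem 1.** Algorithm 2 is $\delta$-safe. Fix an instance and a round $t\le T$. Let $A\ge0$, $\mathcal J\subset\{1,\dots,D\}$ and positive numbers $(\gamma_j)_{j\in\mathcal J}$ satisfy
$$L(p)\le A+2\sum_{j\in\mathcal J}\Gamma_j(p,\gamma_j)\qquad\text{for every policy }p.\tag{3}$$
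Then, with probability at least $1-2/T$,
$$L(p_t)\le A+\delta+\tilde{\mathcal O}\bigg(\frac\kappa t\sum_{j\in\mathcal J}\frac{N_j}{\gamma_j}+\frac{\kappa}{\delta t}\bigg).$$

The numbers of bins do not appear in the term containing $1/\delta$. The algorithm does not know $A$, $\mathcal J$ or the $\gamma_j$.

## 4 CONVERGENCE RATES FOR POSITIVE $\delta$

### 4.1 Slow Rates

A policy has *$m$ pieces* if $\mathcal X$ can be partitioned into $m$ bins, taken from any layers, on each of which the policy coincides with a template. With dyadic layers and vertex templates, these are the dyadic decision trees with $m$ leaves.

**Theorem 2** (Oracle inequality). Let $1/T\le\delta\le\sqrt{K/T}$. On every instance, for every $m$ and every policy $p^\circ$ with $m$ pieces, Algorithm 2 satisfies
$$\frac1T\sum_{t=1}^T\mathbb EL(p_t)\le L(p^\circ)+\tilde{\mathcal O}\bigg(\sqrt{\frac{m\kappa}T}+\frac\kappa{\delta T}\bigg).$$

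For losses that are constant on $m$ equal cubes, the unconstrained cumulative regret is $\xi\sqrt T$ with $\xi^2\asymp mK$. The general reduction of Yang et al. (2022, Theorem 1) would give a cumulative price of order $\xi^2/\delta$ for a baseline with constant suboptimality. Theorem 2 gives $K/\delta$, so that reduction does not extend to this problem.

**Theorem 3** (Slow rates). Let $\delta\in[1/T,1]$, and let $r$ and $q$ be arbitrary. Run Algorithm 2 with dyadic layers, polynomial templates and tolerance $\min(\delta,\sqrt{K/T})$. It is $\delta$-safe, and under Assumption 1,
$$R(T)=\tilde{\mathcal O}_{K,d,\beta,L_\beta}\Big(T^{-\frac\beta{2\beta+d}}+\frac1{\delta T}\Big).$$
If $r=0$ and $\beta\le1$, vertex templates give
$$R(T)=\tilde{\mathcal O}_{d,L_\beta}\Big(\big(K/T\big)^{\frac\beta{2\beta+d}}+\frac K{\delta T}\Big).$$

The smoothness enters the algorithm only through the degree of the templates, so an upper bound on $\beta$ suffices. This is consistent with the impossibility of adaptation proved by Gur et al. (2022), which concerns the faster rates available under a margin condition on the gaps between arms.

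### 4.2 Fast and Intermediate Rates

Consider the penalty $r(u,x)=\lambda(x)\,\mathrm{KL}(u\,\|\,q^0(x))$, where $\lambda\ge0$ and the reference policy $q^0$ has positive coordinates. One may take $q^0=q$, or $q^0$ uniform, which gives the entropy. The normalization $r\le1$ implies $\lambda\le1/\log K\le2$.

We split each dyadic layer according to the value of $\inf_b\lambda$. For $a\in\{1,\frac12,\dots,2^{1-G}\}$, the cubes with $\inf_b\lambda\in(a,2a]$ form a layer with *label* $a$. The remaining cubes form a layer with label $0$. Empty layers are discarded, and $D\le G(G+1)$.

**Theorem 4** (Fast and intermediate rates). Let $\beta\le1$, and suppose that $\lambda$ and the functions $\mu_k-\lambda\log q^0_k$ belong to $\mathcal H_{\beta,L_\beta}$. Put $\varepsilon=T^{-\beta/(2\beta+d)}$. With these layers and grid templates, Algorithm 2 satisfies
$$R(T)=\tilde{\mathcal O}_{K,d,\beta,L_\beta}\bigg(\int_{\mathcal X}\frac{\varepsilon^2}{\max(\varepsilon,\lambda(x))}\,dx+\delta+\frac1{\delta T}\bigg).$$

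For constant $\lambda$, the integral is at most $\lambda^{-1}T^{-2\beta/(2\beta+d)}$. This is the fast rate of Fontaine et al. (2019), whose constant for the entropy is exponential in $1/\lambda$.

If $\mathbb P(\lambda(X)<z)\le Cz^{6\alpha}$ for all $z>0$, the integral is
$$\varepsilon^2\int_\varepsilon^\infty\mathbb P(\lambda(X)<z)\,\frac{dz}{z^2}=\tilde{\mathcal O}\big(\varepsilon^{1+\min(1,6\alpha)}\big).$$
Their intermediate rate is $\varepsilon^{1+\alpha}$ for $\alpha\in(0,1)$, and it requires a second margin condition on $p^\star$.

Since $\delta+1/(\delta T)\ge T^{-1/2}$, Theorem 4 gives nothing faster than $T^{-1/2}$. This limits the fast rate only when $d=1$ and $\beta>1/2$.

## 5 CONVERGENCE RATES FOR $\delta=0$

In this section $r=0$. With zero tolerance, a deterministic baseline may never be left. Suppose instead that $q_k(x)\ge\eta$ for all $k$ and $x$, with $\eta T\ge1$.

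Learning the losses from the pulls of the baseline gives the rate $(\eta T)^{-\beta/(2\beta+d)}$. We only need one certified improvement, however, because it can then serve as the tolerance. Let
$$\zeta=(\eta T)^{-\frac{2\beta}{4\beta+d}},\qquad M=\lceil\zeta^{-1/\beta}\rceil^d,\qquad\delta_0=\frac1{\zeta T}\in[T^{-1},T^{-1/2}].$$
Divide $\mathcal X$ into $M$ equal cubes. On each cube take an orthonormal basis of the polynomials of degree less than $\beta$, and let $(\varphi_l)$ be the union of these bases.

**Algorithm 3 (Zero tolerance).** For $n=1,2,4,\dots$, make $G$ *attempts* for each arm $k\ge2$, as follows.

1. Play $q$ for $n$ rounds. With $W_t=Y_t(\mathbf 1\{\pi_t=1\}-\mathbf 1\{\pi_t=k\})/q_{\pi_t}(X_t)$, compute $\hat f=\sum_l\big(\frac1n\sum_tW_t\varphi_l(X_t)\big)\varphi_l$.
2. Form the policy $u=q+\eta\,(\hat f/\|\hat f\|_\infty)(e_k-e_1)$.
3. Play $q$ for $n$ more rounds and compute the certificate of $u$ against $q$ on $\mathcal X$.
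4. If it is at least $\delta_0$, spend all remaining rounds on the algorithm of Theorem 3, with baseline $u$ and tolerance $\delta_0$.

**Theorem 5** (Zero tolerance). Algorithm 3 is $0$-safe, and under Assumption 1,
$$R(T)=\tilde{\mathcal O}_{K,d,\beta,L_\beta}\Big(T^{-\frac\beta{2\beta+d}}+(\eta T)^{-\frac{2\beta}{4\beta+d}}\Big).$$

The second term is the minimax rate for testing whether a Hölder function is zero from $\eta T$ observations (Ingster and Suslina, 2003). When the switch occurs, $\hat f$ may still be mostly noise. A slight correlation with $\mu_1-\mu_k$ is enough.

## 6 LOWER BOUNDS

The rates of Theorems 3 and 5 are optimal up to logarithms. In this section $c>0$ depends only on $d$, $\beta$ and $L_\beta$.

**Theorem 6.** Let $r=0$. The supremum of $R(T)$ over the instances satisfying Assumption 1 is at least:

(a) $c\,(K/T)^{\beta/(2\beta+d)}$, for every algorithm;

(b) $c\min\big(1,K/(\delta T)\big)$, for every $\delta$-safe algorithm, if $\delta>0$ and $q\equiv e_1$;

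(c) $c\min\big(1,(\eta T)^{-2\beta/(4\beta+d)}\big)$, for every $0$-safe algorithm, if $q\equiv(1-(K-1)\eta,\eta,\dots,\eta)$ with $0<\eta\le1/K$.

Safety need only hold on those instances. Part (b) also holds for the entropy with a constant $\lambda\le1/(4\log(K/\delta))$, when $\delta\le1/32$.

Part (a) is classical. Part (b) uses no contexts and is in the spirit of Wu et al. (2016).

Our algorithm relies on two facts: gains at some contexts may offset losses at others, and a bin can be improved without learning the rest of the instance. The next result shows that the price is larger when either fact fails.

**Theorem 7.** Let $r=0$, $q\equiv e_1$ and $\delta\ge1/T$.

(a) Suppose that on every instance satisfying Assumption 1, with probability at least $1-1/T$, we have $\langle\mu(x),p_t(x)-q(x)\rangle\le\delta$ for all $t$ and almost all $x$. Then on one of these instances
$$R(T)\ge c\min\big(1,K/(\delta T)\big)^{\beta/(\beta+d)}.$$

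(b) For $K=2$ and every integer $\ell\ge\log_2T$, there is a set of $4^\ell$ instances such that every $\delta$-safe algorithm has $R(T)\ge c\min\big(1,\ell/(\delta T)\big)$ on one of them.

By part (b), Theorem 3 cannot follow from an argument that uses only the size of the model.

**Table 1: Price of safety for Hölder losses** ($r=0$, fixed $K$, worst baseline, up to logarithms, prices capped at $1$)

| Constraint | Term added to $T^{-\beta/(2\beta+d)}$ | Minimax rate preserved |
|---|---|---|
| $\delta$-safe | $(\delta T)^{-1}$ | iff $\delta\gtrsim T^{-(\beta+d)/(2\beta+d)}$ |
| $0$-safe, $q\ge\eta$ | $(\eta T)^{-2\beta/(4\beta+d)}$ | iff $\eta\gtrsim T^{-d/(4\beta+2d)}$ |
| $\delta$-safe at each context | at least $(\delta T)^{-\beta/(\beta+d)}$ | only if $\delta\gtrsim T^{-\beta/(2\beta+d)}$ |

## 7 CONCLUSION

We determined, up to logarithms, the price of staying safe with respect to a baseline in nonparametric contextual bandits. It is the cost of finding a first improvement, after which exploration pays for itself.

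Our logarithmic factors are large, and we assumed a known law for the contexts. We have not determined the optimal trade-off when $\delta$ and $\eta$ are both positive, or under a margin condition on the gaps between arms.

## A PROOFS OF SAFETY AND GROWTH

**Proof of Lemma 1.** The case $V=0$ is trivial. Since $V<\infty$, we have $\mathbb EW_t=\int_b\langle\mu,p-u\rangle$ and $\mathbb EW_t^2\le V$. Clipping at $h=\sqrt{Vn/\iota}$ changes the mean by at most $V/h=\sqrt{V\iota/n}$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
$$|\hat a-\mathbb E\hat a|\le\sqrt{2V\iota/n}+\frac{4h\iota}{3n}=\Big(\sqrt2+\frac43\Big)\sqrt{V\iota/n}.$$
The total error is less than $4\sqrt{V\iota/n}$, which gives (1). ∎

**Proof of Lemma 2.** For $\epsilon>0$, let $u^\epsilon$ maximize $w\mapsto\int_b\sum_k\log(w_k+\epsilon)$ over the convex hull of $\mathcal A$. The derivative at $u^\epsilon$ towards any $u\in\mathcal A$ is nonpositive, so
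$$\int_b\sum_k\frac{u_k}{u_k^\epsilon+\epsilon}\le\int_b\sum_k\frac{u^\epsilon_k}{u_k^\epsilon+\epsilon}\le K|b|.$$
Let $\epsilon\to0$ along a sequence for which the mixture weights converge, and call the limit policy $\bar u$. By Fatou's lemma, $\int_b\sum_ku_k/\bar u_k\le K|b|$ for all $u\in\mathcal A$.

If the templates are constant, this gives $u_k\le K\bar u_k$. Hence $p_k+\bar u_k\ge(p_k+u_k)/K$, which proves the claim. Otherwise, $(p_k-u_k)^2/(p_k+\bar u_k)$ is at most $p_k$ when $p_k\ge u_k$, and at most $u_k/\bar u_k$ when $p_k<u_k$. The integral is then at most $(K+1)|b|\le2K|b|$. ∎

**Proof of Proposition 1.** There are at most $T$ phases, each with at most $3DT$ trials. Apply Lemma 1 conditionally on the past of each phase. A union bound gives $\mathbb P(\mathcal E^c)\le6DT^2|\mathcal U|e^{-\iota}=1/(2T)$.

Assume $\mathcal E$. In phase $i$, every active template of a trial satisfies $\theta_ig_b(p,u)\ge-s$. For $i\ge2$ this follows from the removal rule and (1). For $i=1$, since $\sigma\ge1/T$,
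$$\theta_1|g_b(p,u)|\le\frac{2|b|}{2ZT}\le\frac{\sigma}{ZN_j}\le s.$$
As $L_b$ is convex, the center also satisfies $\theta_ig_b(p,\bar u)\ge-s$. Convexity at each context then gives
$$L(\tilde p)\le L(p)-\theta_i\sum_{\text{trials}}g_b(p,\bar u)\le L(p)+\sigma.\tag{4}$$

The bins of a bracket are disjoint, so by (1) the new incumbent $p^+$ satisfies $L(p^+)\le L(p)-I$. The first stage of an epoch has $\sigma=\delta$. For a later stage, with incumbent $p^+$ and budget $\delta+I$, inequality (4) bounds the deployed losses by $L(p^+)+I+\delta\le L(p)+\delta$. The claim follows because the losses of the incumbents do not increase. ∎

**Lemma 3.** On $\mathcal E$, in a bracket of size $J$ and for every $\gamma\ge\omega J/\sigma$, the trial on $b$ reports at least $\Gamma_b(p,\gamma)-\omega/\gamma$.

**Proof.** We may assume $\Gamma_b(p,\gamma)>0$. Let $u$ attain the maximum, and write $g,v$ for $g_b(p,u),v_b(p,u)$.

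Suppose $u$ is active in phase $i$. On $b$ we have $\tilde p\ge p/2+\theta_i\bar u\ge\theta_i(p+\bar u)$, so Lemma 2 gives $V\le Kv/\theta_i$. By (1) and the inequality $8\sqrt{vz}\le\gamma v+16z/\gamma$,
$$\underline g\ge g-\gamma v-\frac{16K\iota}{\gamma\theta_in}=\Gamma_b(p,\gamma)-\frac{\omega}{2Z\theta_i\gamma}.$$
Therefore $\theta_{i+1}\underline g\ge-\omega/(Z\gamma)\ge-s$, and $u$ stays active. By induction it is active in phase $G$, where $2Z\theta_G=1$. ∎

**Proof of Proposition 2.** Write $N=N_j$, $\Gamma=\Gamma_j(p,\gamma)$ and $y_b=N\Gamma_b(p,\gamma)\in[0,2]$. Since $n\le T$ and $\delta\le1$, condition (2) implies $\Gamma\ge4/T$. The bins with $y_b\le2/T$ thus contribute at most $\Gamma/2$ to $\Gamma$.

The other values $y_b$ lie in at most $G$ intervals of the form $(y,2y]$. For one of these intervals, the corresponding set $\mathcal C$ of bins contributes at least $\Gamma/(2G)$. With $f=|\mathcal C|/N$,
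$$fy\ge\frac\Gamma{4G}\ge128\,G\omega\Big(\frac N\gamma+\frac1\sigma\Big).\tag{5}$$

Let $\gamma'=\max(\gamma,y/4)$. For $b\in\mathcal C$ we have $\Gamma_b(p,\gamma')\ge y/(2N)$. This is clear if $\gamma'=\gamma$. Otherwise it follows from $v_b\le2/N$, which gives $\Gamma_b(p,\gamma')\ge\Gamma_b(p,\gamma)-2\gamma'/N$.

Let $J^*=\sigma\gamma'/\omega$. Lemma 3 applies with $\gamma'$ to every bracket of size at most $J^*$. Also, by (5),
$$fJ^*\ge\frac{fy\sigma}{4\omega}\ge32G.$$

*Case $J^*\ge N$.* The bracket containing the whole layer gives, by (5),
$$I\ge\frac{fy}2-\frac{N\omega}\gamma\ge\frac{fy}4\ge\frac\Gamma{16G}.$$

*Case $J^*<N$.* Take the bracket whose size $J$ is the power of two in $(J^*/2,J^*]$. The number of its bins in $\mathcal C$ has mean $fJ\ge16G$. Chernoff's bound, which holds for sampling without replacement (Hoeffding, 1963), shows that this number is at least $fJ/2$, except with probability at most $e^{-fJ/8}\le T^{-2}$. When it is, (5) gives
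$$I\ge\frac{fJ}2\cdot\frac y{2N}-\frac{J\omega}{\gamma'}\ge\frac{fyJ^*}{8N}-\sigma\ge\Big(\frac{fy\gamma}{8N\omega}-1\Big)\sigma\ge2\sigma.\qquad∎$$

**Proof of Theorem 1.** Safety follows from Proposition 1.

An epoch with phase length $n$ lasts $SGn$ rounds. If $t$ lies in the first epoch, the bound is trivial because $L\le2$ and $\kappa/(\delta t)\ge1/(SG)$. Otherwise, consider the epoch preceding that of $t$. Its phase length satisfies $n\ge t/(4SG)$, so $\omega=\tilde{\mathcal O}(\kappa/t)$.

Let $p^{(i)}$, $\sigma_i$ and $I_i$ be the incumbent, budget and output of stage $i$ of this epoch, and let $p^{(S+1)}$ be its final incumbent. Put
$$E_i=L(p^{(i)})-A\le2,\qquad\tau=512\,G^2\omega\sum_{j\in\mathcal J}\Big(\frac{N_j}{\gamma_j}+\frac1\delta\Big).$$
If $E_i>4\tau$, then (3) gives $\sum_j\Gamma_j(p^{(i)},\gamma_j)\ge\tau+E_i/4$. Some $j$, determined by $p^{(i)}$, therefore satisfies both (2) and $\Gamma_j(p^{(i)},\gamma_j)\ge E_i/(4D)$. Apply Proposition 2 and a union bound over at most $T$ stages. With probability at least $1-2/T$, the event $\mathcal E$ holds and
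$$I_i\ge\min\Big(2\sigma_i,\frac{E_i}{64Z}\Big)\qquad\text{whenever }E_i>4\tau.$$

Work on this event, and suppose $E_{S+1}>4\tau$. Since $E_{i+1}\le E_i-I_i$, all the $E_i$ exceed $4\tau$. As $\sigma_1=\delta$ and $\sigma_{i+1}\ge I_i$, induction gives
$$I_i\ge\min\Big(2^i\delta,\frac{E_i}{64Z}\Big).$$
For $i\ge G$ we have $2^i\delta\ge2$, so $E_{i+1}\le(1-1/(64Z))E_i$. There are at least $64ZG$ such stages, hence $E_{S+1}\le2e^{-G}\le1/T$.

In all cases $E_{S+1}\le4\tau+1/T$. By Proposition 1, $L(p_t)\le A+4\tau+1/T+\delta$. ∎

## B PROOFS OF SLOW, FAST AND INTERMEDIATE RATES

Since $L\le2$, the bound of Theorem 1 holds for $\mathbb EL(p_t)$ after adding $4/T$.

**Proof of Theorem 2.** Fix $t$ and let $\gamma_j=N_j\sqrt{\kappa/(mt)}$ for every layer. If $p^\circ$ equals the template $u$ on a piece $b\in\mathcal B_j$, then for every policy $p$,
$$g_b(p,u)\le\Gamma_b(p,\gamma_j)+\frac{2\gamma_j}{N_j}.$$
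Summing over the $m$ pieces gives (3) with $A=L(p^\circ)+2\sqrt{m\kappa/t}$. Moreover $\frac\kappa t\sum_jN_j/\gamma_j=D\sqrt{m\kappa/t}$. Apply Theorem 1, average over $t$, and use $\delta\le\kappa/(\delta T)$. ∎

**Proof of Theorem 3.** We may assume that $T$ exceeds $\kappa$ and a constant depending on $d,\beta,L_\beta$. Let $h$ be the smallest power of two that is at least $(\kappa/T)^{1/(2\beta+d)}$. The grid of side $h$ is a dyadic layer.

The Taylor polynomials of $\mu_k$ are bounded on $\mathcal X$ by $1+L_\beta d^{\beta/2}$, so their coefficients are bounded by a constant. Rounding them gives, for each cube $b$, an admissible $P$ with $|\mu_k-P_k|\le C(h^\beta+1/T)$ on $b$ for all $k$. By the definition of $u_P$,
$$L_b(u_P)-L_b(p^\star)\le2C(h^\beta+1/T)\,|b|.$$
When $r=0$ and $\beta\le1$, the same bound holds for the arm that is best at one point of $b$.

Theorem 2 with $m=h^{-d}$ and tolerance $\delta'=\min(\delta,\sqrt{K/T})$ now gives
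$$R(T)=\tilde{\mathcal O}\Big((\kappa/T)^{\frac\beta{2\beta+d}}+\frac{\kappa}{\delta'T}\Big).$$
Both claims follow, because $K/(\delta'T)\le K/(\delta T)+(K/T)^{\beta/(2\beta+d)}$. ∎

**Proof of Theorem 4.** Here $C$ denotes constants depending on $K,d,\beta,L_\beta$. Let $\tilde\mu_k=\mu_k-\lambda\log q_k^0\in[0,2]$. The integrand of $L$ is
$$F_x(u)=\langle\tilde\mu(x),u\rangle+\lambda(x)\sum_ku_k\log u_k.$$
If $\lambda(x)>0$, then $p^\star_k(x)\propto e^{-\tilde\mu_k(x)/\lambda(x)}$ and
$$F_x(u)-F_x(p^\star(x))=\lambda(x)\,\mathrm{KL}(u\,\|\,p^\star(x)).\tag{6}$$

Fix $t$. Let $\varepsilon_t=t^{-\beta/(2\beta+d)}$ and $\phi_t(x)=\varepsilon_t^2/\max(\varepsilon_t,\lambda(x))$. Take the dyadic grid whose side $h$ is the smallest power of two that is at least $t^{-1/(2\beta+d)}$. Then $h^{-d}/t\le\varepsilon_t^2$. On each cube, $\lambda$ and the $\tilde\mu_k$ vary by at most $\varepsilon'=C\varepsilon_t$. Write $\Delta_b(p)=L_b(p)-L_b(p^\star)$.

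*Approximation.* Let $x,y$ lie in the same cube. We claim that
$$F_x(p^\star(y))-F_x(p^\star(x))\le C\phi_t(x).\tag{7}$$
The left side is at most $2\sup_u|F_x(u)-F_y(u)|\le2(1+\log K)\varepsilon'$. This proves (7) when $\lambda(x)<2\varepsilon'$.

Otherwise $\lambda(y)>0$. Let $z_k=(\tilde\mu_k(y)-\min_l\tilde\mu_l(y))/\lambda(y)\ge0$. Then $p_k^\star(y)\le e^{-z_k}$ and $p^\star_k(x)\propto p_k^\star(y)e^{\xi_k}$, where
$$\xi_k=\frac{z_k(\lambda(x)-\lambda(y))+\tilde\mu_k(y)-\tilde\mu_k(x)}{\lambda(x)},\qquad|\xi_k|\le\frac{(z_k+1)\varepsilon'}{\lambda(x)}\le\frac{z_k+1}2.$$
Using $\log w\le w-1$ and $e^\xi-1-\xi\le\xi^2e^{|\xi|}/2$,
$$\mathrm{KL}(p^\star(y)\,\|\,p^\star(x))\le\sum_kp^\star_k(y)(e^{\xi_k}-1-\xi_k)\le\frac{\varepsilon'^2}{2\lambda(x)^2}\sum_k(z_k+1)^2e^{(1-z_k)/2}\le\frac{3K\varepsilon'^2}{\lambda(x)^2}.$$
With (6), this proves (7). For each cube $b$, round $p^\star(y)$ at some $y\in b$ to a grid template $u_b$, moving each coordinate by at most $1/T$. Then
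$$\Delta_b(u_b)\le C\int_b\phi_t+C|b|\,\frac{\log T}T.$$

*Condition (3).* Let $\mathcal J$ consist of the layers into which this grid is split. For a layer with label $a$, take $\gamma_j=\max(a,\varepsilon_t)/8$. On its cubes, $a\le\lambda\le2a+1/T+\varepsilon'$, so
$$\varepsilon_t^2/\gamma_j\le C\phi_t(x).\tag{8}$$
If $a<\varepsilon_t$, then for every policy $p$,
$$\Delta_b(p)\le\Gamma_b(p,\gamma_j)+\Delta_b(u_b)+\varepsilon_t|b|/4,$$
and the last term is at most $C\int_b\phi_t$ by (8).

If $a\ge\varepsilon_t$, we use that the divergence dominates the squared Hellinger distance:
$$\sum_k\frac{(p_k-u_k)^2}{p_k+u_k}\le2\|\sqrt p-\sqrt u\|_2^2\le4\,\mathrm{KL}(p\,\|\,p^\star)+4\,\mathrm{KL}(u\,\|\,p^\star).$$
By (6), $\gamma_jv_b(p,u_b)\le\frac12(\Delta_b(p)+\Delta_b(u_b))$. Since $g_b(p,u_b)=\Delta_b(p)-\Delta_b(u_b)$, we get
$$\Delta_b(p)\le2\Gamma_b(p,\gamma_j)+3\Delta_b(u_b).$$

*Conclusion.* Summing over cubes gives (3) with $A=L(p^\star)+C\int\phi_t+C\log(T)/T$. By (8),
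$$\frac1t\sum_{j\in\mathcal J}\frac{N_j}{\gamma_j}\le\sum_{j\in\mathcal J}\sum_{b\in\mathcal B_j}\frac{|b|\,\varepsilon_t^2}{\gamma_j}\le C\int\phi_t.$$
Apply Theorem 1 and average over $t$, using $\phi_t\le(T/t)^{2\beta/(2\beta+d)}\phi_T$. ∎

## C PROOF OF THE RATE FOR $\delta=0$

**Proof of Theorem 5.** Constants may depend on $K,d,\beta,L_\beta$.

*Safety.* Since $q\ge\eta$, each candidate $u$ is a policy. Only $q$ is deployed before the switch. The certificates of the attempts all satisfy (1), except with probability at most $2Te^{-\iota}\le1/(2T)$. When they do, $L(u)\le L(q)-\delta_0$ at the switch. By Proposition 1, all later policies have loss at most $L(u)+\delta_0\le L(q)$, except with probability at most $1/(2T)$.

*Regret.* We may assume that $T$ exceeds a constant. By Theorem 3, the rounds after the switch contribute $\tilde{\mathcal O}(T^{-\beta/(2\beta+d)}+\zeta)$. Each earlier round has excess loss $\Delta=L(q)-L(p^\star)$. It remains to treat the case $\Delta\ge C_0\zeta$, for a large constant $C_0$.

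Since $\Delta\le\sum_{k\ge2}\|\mu_1-\mu_k\|_1$, there is an arm $k$ such that $f=\mu_1-\mu_k$ has $\|f\|_2\ge\Delta/K$. Let $\Pi$ be the orthogonal projection on the span of $(\varphi_l)$, and let $a=\|\Pi f\|_2\le1$. Assumption 1 gives $\|f-\Pi f\|_2\le C\zeta$, so $a\ge\Delta/(2K)$ when $C_0$ is large. The definitions of $\zeta$ and $M$ give
$$\sqrt M\le2^{d/2}\eta T\zeta^2.\tag{9}$$

Consider an attempt on arm $k$, put $\nu=\eta n$, and suppose that
$$\nu a^2\ge C_1\iota\sqrt M\tag{10}$$
for a large constant $C_1$. We have $\mathbb E[W_t\mid X_t]=f(X_t)$, $\mathbb E[W_t^2\mid X_t]\le2/\eta$ and $|W_t|\le1/\eta$. There are at most $CM$ basis functions, each bounded by $C\sqrt M$. The following three statements hold together with probability at least $3/4$.

- $\langle f,\hat f\rangle\ge a^2/2$. This follows from Chebyshev's inequality, since the mean is $a^2$ and the variance is at most $2a^2/\nu$.
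- $\|\hat f\|_2\le a+C\sqrt{M/\nu}$. This follows from Markov's inequality, since $\mathbb E\|\hat f-\Pi f\|_2^2\le CM/\nu$.
- $\|\hat f\|_\infty\le Ca\sqrt M$. Indeed, by Bernstein's inequality and a union bound over at most $CM\le CT^2$ terms, every coefficient of $\hat f$ has absolute value at most $a+C\sqrt{\iota/\nu}+C\sqrt M\iota/\nu\le Ca$. Only a bounded number of basis functions are nonzero at each point.

The gain of $u$ is $\eta\langle f,\hat f\rangle/\|\hat f\|_\infty$, and its certificate has $V\le2\eta\|\hat f\|_2^2/\|\hat f\|_\infty^2$. So when (1) also holds,
$$\underline g\ge\frac\eta{\|\hat f\|_\infty}\bigg(\frac{a^2}2-12\sqrt{\frac\iota\nu}\Big(a+C\sqrt{\frac M\nu}\Big)\bigg)\ge\frac{\eta a^2}{4\|\hat f\|_\infty}\ge\frac{\eta a}{C\sqrt M}.$$
The middle step uses (10) with $C_1$ large. By (9), the last quantity is at least $a/(CT\zeta^2)$, which exceeds $\delta_0$ when $C_0$ is large.

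Each attempt satisfying (10) thus triggers the switch with conditional probability at least $1/2$. The first $G$ such attempts all fail with probability at most $1/T$. Otherwise, by (9), the number of rounds before the switch is at most
$$\frac{CG\iota\sqrt M}{\eta a^2}=\tilde{\mathcal O}\Big(\frac{T\zeta^2}{\Delta^2}\Big).$$
The same bound holds if the horizon is reached before these attempts end. These rounds contribute $\tilde{\mathcal O}(\zeta^2/\Delta)+1/T=\tilde{\mathcal O}(\zeta)$ to $R(T)$. ∎

## D PROOFS OF LOWER BOUNDS

We use the standard bump construction (Tsybakov, 2009). Let $\psi$ be a nonzero smooth function with $|\psi|\le1$ and compact support in $(0,1)^d$. Divide $\mathcal X$ into $M=B^d$ equal cubes, and let $\psi_b$ be $\psi$ rescaled to the cube $b$. For a small constant $c_0\le1/4$ and $a=c_0B^{-\beta}$, every function $\frac12+a\sum_b\pm\psi_b$ belongs to $\mathcal H_{\beta,L_\beta}$.

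We write $w(p)=\int(1-p_1)$ for the probability that a policy $p$ pulls an arm other than arm $1$.

**Proof of Theorems 6(a) and 7(a).** Take $\psi\ge0$, Bernoulli losses and $\mu_1=1/2$. Draw independent uniform indices $k_b\in\{1,\dots,K\}$. On $b$, an arm $k\ge2$ has mean $\frac12-a\psi_b$ if $k=k_b$, and $\frac12+a\psi_b$ otherwise. Every arm other than $k_b$ is then suboptimal by at least $a\psi_b$.

Fix $b$ and the indices of the other cubes. Let $\mathbb P_k$ be the law of the history when $k_b=k$, and let
$$U_k=\frac1T\sum_t\frac{\int\psi_b\,p_{t,k}}{\int\psi_b}\in[0,1].$$
Under $\mathbb P_k$, the regret on $b$ is at least $a(1-\mathbb E_kU_k)\int\psi_b$. The chain rule gives
$$\Lambda:=\sum_k\mathrm{KL}(\mathbb P_1\|\mathbb P_k)\le22a^2\sum_t\mathbb E_1\int\psi_b^2(1-p_{t,1}).$$
Since $\sum_kU_k=1$, Pinsker's inequality yields $\frac1K\sum_k\mathbb E_kU_k\le\frac1K+\sqrt{\Lambda/(2K)}$. This is at most $3/4$ if $\Lambda\le K/8$. Summing over cubes then shows that the average of $R(T)$ over the indices is at least $a\|\psi\|_1/4$.

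For any algorithm, $\Lambda\le22a^2T/M$. The choice $B=\lceil C(T/K)^{1/(2\beta+d)}\rceil$ proves Theorem 6(a).

Under the hypothesis of Theorem 7(a), with $\mathbb P_1$-probability at least $1-1/T$, we have $a\psi_b(1-p_{t,1})\le\delta$ almost everywhere on $b$ for all $t$. Hence $\Lambda\le22(a\delta T+a^2)/M$. The choice $B=\lceil C\max(1,\delta T/K)^{1/(\beta+d)}\rceil$ proves Theorem 7(a). ∎

**Proof of Theorem 6(b).** For $r=0$ and $\delta>1/32$, the claim follows from part (a). Let $\delta\le1/32$. In both cases of the statement, $r$ does not depend on $x$, takes the same value at all vertices, and satisfies
$$r(u)-r(e_1)\ge-\frac{1-u_1}4-\delta.\tag{11}$$
For the entropy, this holds because the minimum of $\lambda\sum_ku_k\log u_k+(1-u_1)/4$ is $-\lambda\log(1+(K-1)e^{-1/(4\lambda)})\ge-\delta$.

In instance $0$ the losses are deterministic, equal to $1/2$ for arm $1$ and to $1$ for the others. Instance $k\ge2$ is the same, except that arm $k$ has loss $0$. By (11), in instance $0$ we have $L(p)-L(q)\ge w(p)/4-\delta$. So with probability at least $1-1/T$, $w(p_t)\le8\delta$ for all $t$.

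Let $n=\min(T,\lfloor(K-1)/(32\delta)\rfloor)$. Among the rounds $t\le n$ with $w(p_t)\le8\delta$, the expected number of pulls of arms other than $1$ is at most $8\delta n$. Some arm $k\ge2$ is therefore pulled in such a round with probability at most $1/4$. The event
$$\{w(p_t)\le8\delta\text{ and }\pi_t\ne k\text{ for all }t\le n\}$$
has probability at least $1/2$ in instance $0$, and the same probability in instance $k$. On this event, in instance $k$, (11) gives $L(p_t)-L(e_k)\ge\frac12-7\delta\ge\frac14$ for $t\le n$. Hence $R(T)\ge n/(8T)$. ∎

**Proof of Theorem 6(c).** Let $\mathbb P_0$ correspond to Bernoulli losses of mean $1/2$. Let $\tau$ be the first round at which $p_t$ differs from $q$ on a set of positive measure.

*The algorithm keeps the baseline under $\mathbb P_0$.* Enumerate the monomials as $m_1,m_2,\dots$, each normalized in $\mathcal C^{\lceil\beta\rceil}(\mathcal X)$. Let $\chi_k=\sum_i2^{-i}\xi_{k,i}m_i$, where the $\xi_{k,i}$ are independent and uniform on $[-1,1]$. Polynomials are dense in $L^2$. So for each fixed $p$ that is not almost everywhere equal to $q$, the variable $\int\langle\chi,p-q\rangle$ is symmetric and has no atom. It is positive with probability $1/2$.

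Fix $\chi$. For small $\epsilon>0$, the Bernoulli instance with means $\frac12+\epsilon\chi$ satisfies Assumption 1. On this instance the event
$$\Big\{\tau\le T,\ \int\langle\chi,p_\tau-q\rangle>0\Big\}$$
violates safety, so it has probability at most $1/T$. As $\epsilon\to0$, the law of the history tends to $\mathbb P_0$ in total variation, so the same bound holds under $\mathbb P_0$. Averaging over $\chi$ gives $\mathbb P_0(\tau\le T)\le2/T$.

*It also keeps it under alternatives that it cannot detect.* We follow Ingster's mixture argument. Take $\psi$ with $\int\psi=0$. Let $\mu_2=\frac12+a\sum_b\epsilon_b\psi_b$ with independent uniform signs $\epsilon_b$, and let all other means be $1/2$. For every choice of signs, $L(q)-L(p^\star)=a\|\psi\|_1/2$.

The probability of $\{\tau>T\}$ can be computed in the experiment where $q$ is played at every round, whose observations are i.i.d. In that experiment, with $\epsilon'$ an independent copy of the signs, the second moment under $\mathbb P_0$ of the likelihood ratio of the mixture is
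$$\mathbb E\Big(1+\frac{4\eta a^2\|\psi\|_2^2}M\sum_b\epsilon_b\epsilon_b'\Big)^T\le\exp\Big(\frac{8(\eta Ta^2)^2}M\Big).$$
For $B=\lceil C(\eta T)^{2/(4\beta+d)}\rceil$ this is at most $5/4$, so the total variation distance is at most $1/4$. For some choice of signs, $\tau>T$ thus has probability at least $1/2$, and $R(T)\ge a\|\psi\|_1/4$. ∎

**Proof of Theorem 7(b).** Divide $\mathcal X$ into $4^\ell$ sets of equal volume, and identify a context with the index of its set in $\mathbb F_4^\ell$. For $z\in\mathbb F_4^\ell$, arm $1$ has loss $1/2$, and arm $2$ has loss $\mathbf 1\{z\cdot x\ne0\}$. Then $L(q)-L(p^\star)\ge1/8$.

Draw $z$ uniformly. Let $\mathcal F_t$ be generated by the history before round $t$, the policy $p_t$, and the values $z\cdot X_s$ at the earlier pulls of arm $2$. Let $H_t$ be the event that there were fewer than $\ell/2$ such pulls. Given $\mathcal F_t$, the value $z\cdot x$ is uniform for $x$ outside the span of those contexts. On $H_t$ this span has volume at most $2^{-\ell}\le1/T$, so
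$$\mathbb E[L(p_t)-L(q)\mid\mathcal F_t]\ge\frac{w(p_t)}4-\frac1T.\tag{12}$$

Safety gives $\mathbb E[\mathbf 1_{H_t}(L(p_t)-L(q))]\le\delta+1/T$. Hence $\mathbb E[\mathbf 1_{H_t}w(p_t)]\le12\delta$. If $H_t$ fails, at least $\ell/2$ pulls of arm $2$ occurred at rounds $s<t$ where $H_s$ held. Markov's inequality gives $\mathbb P(H_t^c)\le24\delta(t-1)/\ell$.

For $t-1\le\ell/(48\delta)$ we therefore have $\mathbb P(H_t)\ge1/2$. By (12), the expected excess loss at such a round is at least $\frac12(\frac18-\frac1T)\ge\frac1{32}$. There are at least $\min(T,\ell/(48\delta))$ such rounds, so the bound holds on average over $z$, and hence for some $z$. ∎
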